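# When a minority can dominate public discourse: sharp bounds for low-noise Q-learning on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of opinion expression of Gaisbauer, Olbrich and Banisch, two groups with fixed opinions learn from social feedback whether to speak. We determine when a minority can become the louder side if the network is an arbitrary undirected one. Agents are weighted by their degree and start from a common positive $Q$-value. First the exploration and then the learning rate are taken small, and the results hold after a transient for an exponentially long time. Let $\gamma$ and $\delta$ be the ratios of in-group to out-group ties of the majority and the minority. If expression is free of cost, minority dominance is possible below the curve $\gamma=\delta+3-2(1-\delta)_+^2$ and impossible above it. We find this boundary for every cost $0\le c<1/2$. It yields a sharp critical mass, which equals $1/(10-2\sqrt{10})\approx27.2\%$ at $c=0$ and vanishes for $1/2\le c<1$. The bounds apply to the stochastic learning process itself, uniformly over all networks, and they are approached by connected regular graphs.

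> "Because half a dozen grasshoppers under a fern make the field ring with their importunate chink [...] pray do not imagine that those who make the noise are the only inhabitants of the field." [1]

## I. Introduction

In Noelle-Neumann's spiral of silence [2], people judge the climate of opinion by the voices they hear, and they fall silent if they feel isolated. The opinion that prevails in public then need not be the one that most people hold. It is natural to ask how far apart the two can be.

Gaisbauer, Olbrich and Banisch [3] gave this question a precise setting. Their agents have fixed opinions and adjust their willingness to speak by $Q$-learning. On a network of two homogeneous blocks, the mean-field dynamics depend on the network through two structural parameters, and a sufficiently cohesive minority can be the only audible group (see also [4]). The authors discuss critical masses and name the block structure as a limitation. Castillo and Cozzo [5] treat clustered networks, by the same two-group approximation and by simulation. Other network studies of the spiral of silence are simulations [6, 7] or concern models in which the opinions themselves change [8, 9].

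Critical masses of committed minorities are known from models and experiments on social conventions [10, 11]. Results that hold on general graphs are known for threshold rules without memory [12–14]. The closest to ours is Morris's theorem that the contagion threshold is at most $1/2$ [12], whose way of counting ties we use. These results do not settle the present problem. A learning minority is not committed: it is discouraged by the very ties through which it discourages others. Its members also have memory, so they can bear disapproval for a while, fall silent, and return later.

Here we consider a debate in which everybody is at first equally willing to speak. For small exploration and a small learning rate, we find the exact boundary of the region of structural parameters in which some undirected network lets the minority dominate (Theorem 1). This gives the exact critical mass (Corollary 2). Both rest on one inequality, which bounds the silence that a group can cause by a sum of explicit contributions of its members. For the deterministic equation of [3], started from the highest reward, a version of this inequality holds at every exploration rate (Theorem 3).

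Section II describes the networks. Section III introduces the learning process and states the results. The inequality is proved in section IV and the boundary is derived in section V. Section VI discusses the findings and their limits.

## II. Social-structural setting

Finitely many agents are divided into two opinion groups. We put $s_i=1$ for $i\in G_1$ and $s_i=-1$ for $i\in G_2$. A *network* is any system of weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, with positive degrees $d_i=\sum_jw_{ij}$, and with at least one tie between the groups. We write
$$P_{ij}=\frac{w_{ij}}{d_i},\qquad w(A,B)=\sum_{i\in A,\,j\in B}w_{ij},\qquad \operatorname{vol}A=\sum_{i\in A}d_i,$$
and set $V_g=\operatorname{vol}G_g$, $V=V_1+V_2$ and $w_\times=w(G_1,G_2)$. The structural parameters are
$$\gamma=\frac{w(G_1,G_1)}{w_\times},\qquad \delta=\frac{w(G_2,G_2)}{w_\times}.$$
For two homogeneous blocks they coincide with those of [3]. The *share* of $G_2$ is
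$$\mu=\frac{V_2}{V}=\frac{1+\delta}{2+\gamma+\delta}.$$
We think of $G_2$ as the minority, which means $\delta<\gamma$. On a regular graph, $\mu$ is simply the fraction of agents in $G_2$.

For $j\in G_2$, let $o_j=w(\{j\},G_1)$ be the weight of her ties to opponents. Her in-group fraction is $f_j=1-o_j/d_j$ and her individual cohesion is $\delta_j=f_j/(1-f_j)$. Terms with a factor $o_j=0$ are read as zero.

If agent $i$ speaks with probability $p_i$, the public *lead* of $G_1$ is
$$\Delta=\frac1V\sum_id_is_ip_i .$$
This is the mean opinion heard over a random tie. The group $G_2$ dominates public discourse if $\Delta<0$.

## III. Q-learning and the range of minority dominance

### A. The learning process

Let $c\in[0,1)$ be the cost of expression, $\alpha\in(0,1]$ the learning rate and $\beta>0$ the inverse exploration rate. Agent $i$ has a value $Q_i$ and an expression probability $p_i=1/(1+e^{-\beta Q_i})$.

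Each agent is selected at the times of an independent Poisson process of rate $1/\alpha$. A selected agent $i$ speaks with probability $p_i$. If she does, she addresses $j$ with probability $P_{ij}$, and $j$ answers with probability $p_j$. Her reward $\hat r$ is $s_is_j-c$ if there is an answer and $-c$ otherwise, and $Q_i$ is replaced by $(1-\alpha)Q_i+\alpha\hat r$. This is the algorithm of [3], with a choice of time scale.

The expected reward is $r_i=\sum_jP_{ij}s_is_jp_j-c$. We also treat the two deterministic descriptions
$$\dot Q_i=r_i-Q_i, \tag{1}$$
$$\dot Q_i=p_i\,(r_i-Q_i). \tag{2}$$
Equation (1) is the one studied in [3–5]. Equation (2) accounts for the fact that agents learn only when they speak (cf. [15]).

Throughout, the initial condition is
$$Q_i(0)=Q_0\quad\text{for all }i,\qquad 0<Q_0\le1-c .$$
It favors neither group, and $1-c$ is the highest possible reward.

From this start, a minority never dominates under (1) on two homogeneous blocks. Indeed, whenever the two groups have the same $Q$-value, the difference of their derivatives has the sign of $\frac{\gamma-1}{\gamma+1}-\frac{\delta-1}{\delta+1}$. So if $\gamma>\delta$, the value of $G_1$ never falls below that of $G_2$, and $\Delta>0$.

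We say that a statement about the state at time $t$ holds **persistently** if there are $t_0$ and $\beta_0$ such that, for every $\beta\ge\beta_0$:

- under (1) and under (2), it holds for all $t\ge t_0$;
- there are $a,\alpha_0>0$ such that, for $\alpha\le\alpha_0$, the stochastic process satisfies it for all $t\in[t_0,e^{a/\alpha}]$ with probability at least $1-e^{-a/\alpha}$.

### B. Results

Write $z_+=\max\{z,0\}$ and $\langle z\rangle=\min\{z_+,1\}$. For real $c$ put
$$\psi_c(\delta)=3-2\,\big\langle 1+c-(1-c)\delta\big\rangle^2 .$$
For $0\le c<1$, this function equals $1$ up to $\delta=\frac c{1-c}$ and equals $3$ from $\delta=\frac{1+c}{1-c}$ on. These are the two thresholds at which the Nash equilibria change in [3].

For $0\le c<1/2$ let
$$\delta^*=\frac{\sqrt{c^2+(3c-\frac12)_+}}{1-c},\qquad
\Psi_c(\delta)=\begin{cases}2c+\big(\psi_c(\delta^*)-2c\big)\,\delta/\delta^*,&0\le\delta<\delta^*,\\[2pt] \psi_c(\delta),&\delta\ge\delta^*.\end{cases}$$
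In particular, $\Psi_0(\delta)=3-2(1-\delta)_+^2$.

**Theorem 1.** *Fix $0\le c<1$ and a common initial value $0<Q_0\le1-c$.*

*(a) Let $c<1/2$ and $\varepsilon>0$. On every network,*
$$\Delta(t)\ \ge\ \frac{\gamma-\delta-\Psi_c(\delta)/(1-2c)}{2+\gamma+\delta}-\varepsilon \tag{3}$$
*holds persistently. The constants $t_0,\beta_0,a,\alpha_0$ do not depend on the network.*

*(b) Let $\gamma,\delta>0$. Suppose that $c\ge1/2$, or that $c<1/2$ and $\gamma<\delta+\Psi_c(\delta)/(1-2c)$. Then there are connected, regular, unweighted graphs, with structural parameters arbitrarily close to $(\gamma,\delta)$, on which $\Delta(t)<0$ holds persistently.*

For $c<1/2$, the boundary of possible minority dominance is therefore
$$\gamma=\delta+\frac{\Psi_c(\delta)}{1-2c}.$$
Exchanging the groups gives a mirrored curve. Outside the band between the two curves, the structural parameters decide which group is louder. Inside it, both outcomes occur.

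**Corollary 2 (critical mass).** *With $c$ and $Q_0$ as above, put*
$$\mu^*(c)=\frac{1-2c}{2(1-2c)+\max\{(8-2\sqrt{10})(1-c),\,2c\}}\qquad(c<1/2),$$
*and $\mu^*(c)=0$ for $c\ge1/2$. If $c<1/2$ and $\varepsilon>0$, then*
$$\Delta(t)\ge1-\mu/\mu^*(c)-\varepsilon$$
*holds persistently, uniformly over all networks. Conversely, every number in $(\mu^*(c),1/2)$ can be approximated by the minority share of a connected regular graph on which the minority dominates persistently.*

For example, $\mu^*(0)\approx0.272$ and $\mu^*(0.1)\approx0.257$. The last result involves no limit.

**Theorem 3.** *Consider equation (1) with $0\le c<1/2$ and $Q_0=1-c$. For every network, every $\beta>0$ and every $t\ge0$,*
$$(1-2c)\sum_{i\in G_1}d_i\big(1-p_i(t)\big)\ \le\ \sum_{j\in G_2}o_j\,\psi_c(\delta_j)+\frac{2\ln2}{\beta}\,(V_1+2V_2).$$

## IV. A silencing inequality

### A. Accumulated feedback

An exponential change of time, familiar from continuous fictitious play [16], turns discounted feedback into accumulated feedback. Put $\omega=(1-c)/Q_0\ge1$ and use the clock
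$$x=1+\omega(e^t-1)\in[1,\infty).$$
Regard the $p_j$ as functions of $x$, and define the *score*
$$H_i(x)=1+\sum_jP_{ij}s_is_j\int_1^xp_j(x')\,dx' . \tag{4}$$
A change of variables gives
$$\bar Q_i(t):=Q_0e^{-t}+\int_0^te^{t'-t}r_i(t')\,dt'=\frac{H_i(x)-cx}{x+\omega-1}. \tag{5}$$
Under (1) we have $Q_i=\bar Q_i$. In all three dynamics, an agent behaves roughly as if she compared her score with $cx$. We call agent $i$ *$\eta$-responsive* up to a given time if, until then,

- (R1) $p_i(x)\ge1-\eta$ whenever $H_i(x')>(c+\eta)x'$ for all $x'\le x$;
- (R2) $p_i(x)\le\eta$ whenever $H_i(x)<(c-\eta)x$.

**Lemma 4.** *Let $\beta\ge1$ and $\eta=3\omega/\sqrt\beta$. Under (1) and (2), all agents are $\eta$-responsive at all times. For the stochastic process there are $a,\alpha_0>0$, depending only on $\beta$, with the following property. For $\alpha\le\alpha_0$ and every network, the set $X$ of agents who are not $\eta$-responsive up to time $t=e^{a/\alpha}$ satisfies $\operatorname{vol}X\le e^{-a/\alpha}V$ with probability at least $1-e^{-a/\alpha}$.*

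The proof is given in the Appendix. Theorem 1 uses nothing else about the learning rule.

### B. A single minority agent

The next lemma solves the optimization problem of one minority agent. In its application, $\tau$ is the time at which a random opponent of hers first gives up, and $B$ contains the times at which she can afford to speak. The function $g$ measures the harm done through one tie.

**Lemma 5.** *Let $\tau$ be a random variable in $[1,\infty]$ and let $\lambda$ be real. Put*
$$B=\{x\ge1:\ \mathbb E\min(x,\tau)\le2+\lambda x\},\qquad b(x)=1+\big|B\cap[1,x]\big|,$$
*where $|\cdot|$ is length. Let $g(x)=1+2(b(x)-2)/x$ for finite $x$, and $g(\infty)=0$. Then*
$$\mathbb E\,g(\tau)\le3-2\langle1-\lambda\rangle^2 .$$

*Proof.* Since $b(x)\le x$, we have $g(x)\le3-4/x$. This settles the case $\lambda\ge1$. Raising a negative $\lambda$ to $0$ can only increase $g$ and does not change the claimed bound. So let $\rho=1-\lambda\in(0,1]$. The inequality of arithmetic and geometric means gives
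$$3-\frac4x\le3-4\rho+\rho^2x . \tag{6}$$

The function $x\mapsto\mathbb E\min(x,\tau)$ is concave and at most $x$. Hence the complement of $B$ in $[1,\infty)$ is empty or is an interval $(u,v)$ with $2\le u<v\le\infty$. Let $z=4/\rho$ and define
$$h(\tau)=\begin{cases}\min(z,\tau)&\text{if }z\in B,\\ \theta\min(u,\tau)+(1-\theta)\min(v,\tau)&\text{if }u<z<v<\infty,\\ \min(u,\tau)&\text{if }u<z<v=\infty,\end{cases}$$
where in the second case $\theta$ is determined by $z=\theta u+(1-\theta)v$. The points $u$ and $v$ belong to $B$ when they are finite, and $\lambda\ge0$. So in each case $\mathbb E\,h(\tau)\le2+\lambda z$.

We claim that
$$g(\tau)\le3-4\rho+\rho^2h(\tau).$$
If $h(\tau)=\tau$, this follows from (6). If $h(\tau)=z$, the right side equals $3$. Otherwise $u<\tau<v$ or $\tau=v=\infty$, and $h(\tau)\ge u$. For finite $\tau$ we then have $b(\tau)=u\ge2$, so that
$$g(\tau)\le1+\frac{2(u-2)}u=3-\frac4u .$$
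The same bound holds for $g(\infty)=0$. Now (6) at $x=u$ proves the claim.

Taking expectations,
$$\mathbb E\,g(\tau)\le3-4\rho+\rho^2\Big(2+\frac{4(1-\rho)}\rho\Big)=3-2\rho^2 .\qquad\square$$

### C. The whole network

We now give each agent her own threshold $c_i$. This will allow us to absorb both exploration and agents who are not responsive.

**Proposition 6.** *Let $p_i:[1,x_1]\to[0,1]$ be measurable functions with scores (4). Let $\eta\ge0$ and let the $c_i$ be real. For $i\in G_1$, let $\tau_i$ be the first $x$ with $H_i(x)\le c_ix$, or $\infty$ if there is none. Put $T=\{i\in G_1:\tau_i<\infty\}$. Assume that*

- *$p_i(x)\ge1-\eta$ for $i\in G_1$ and $x<\tau_i$;*
- *$p_j(x)\le\eta$ for $j\in G_2$ whenever $H_j(x)<c_jx$.*

*Then*
$$\sum_{i\in T}(1-2c_i)\,d_i\ \le\ \sum_{j\in G_2}o_j\,\psi_{c_j}(\delta_j)+4\eta V .$$

*Proof.* For $i\in G_1$ and $x\le x_1$, the first assumption gives
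$$\int_1^xp_i\ \ge\ \min(x,\tau_i)-1-\eta x . \tag{7}$$

Take $j\in G_2$ with $o_j>0$. Let $\mathbb E_j$ be the average over $i\in G_1$ with weights $w_{ij}/o_j$. By (7), and because her allies speak with probability at most $1$,
$$H_j(x)\le(f_j+\eta)x+(1-f_j)\big(2-\mathbb E_j\min(x,\tau_i)\big).$$
Let $B_j,b_j,g_j$ be the objects of Lemma 5 for this distribution of $\tau_i$ and for $\lambda_j=(f_j+\eta-c_j)/(1-f_j)$. Outside $B_j$ we have $H_j(x)<c_jx$, and hence
$$\int_1^xp_j\ \le\ b_j(x)-1+\eta x . \tag{8}$$
We have $1-\lambda_j=1+c_j-(1-c_j)\delta_j-\eta d_j/o_j$, and the function $3-2\langle\cdot\rangle^2$ has Lipschitz constant $4$. Lemma 5 therefore yields
$$\sum_{i\in T}w_{ij}\,g_j(\tau_i)\le o_j\psi_{c_j}(\delta_j)+4\eta d_j . \tag{9}$$

Now take $i\in T$. Inserting (7) and (8) into (4),
$$c_i\tau_i\ \ge\ H_i(\tau_i)\ \ge\ \sum_{k\in G_1}P_{ik}\min(\tau_i,\tau_k)-\sum_{j\in G_2}P_{ij}\big(b_j(\tau_i)-2\big)-\eta\tau_i .$$
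Multiplication by $2d_i/\tau_i$ gives
$$2\sum_{k\in G_1}w_{ik}\min\Big(1,\frac{\tau_k}{\tau_i}\Big)+\sum_{j\in G_2}w_{ij}\ \le\ 2(c_i+\eta)d_i+\sum_{j\in G_2}w_{ij}\,g_j(\tau_i).$$

We sum over $i\in T$. On the left, a tie inside $T$ contributes twice its weight at an endpoint with the smaller $\tau$. A tie leaving $T$ contributes at least its weight. The left side is thus at least $\operatorname{vol}T$, and (9) completes the proof. $\square$

Two observations will be used below. First, the assumptions are void for $i\in G_1$ with $c_i=1$, since then $\tau_i=1$. They are also void for $j\in G_2$ with $c_j=-1$, since $H_j(x)\ge2-x$. Such agents may behave arbitrarily. Second, $1+\delta_j=d_j/o_j$ implies
$$o_j\psi_{c_j}(\delta_j)\le o_j\psi_c(\delta_j)+4d_j(c-c_j)_+ . \tag{10}$$

### D. Exploration rate

*Proof of Theorem 3.* We use the standard representation of Boltzmann choice by a logistic threshold. Here $\omega=1$, so $Q_i=H_i(x)/x-c$.

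Split each agent $i$ into copies $(i,1),\dots,(i,n)$, and join every copy of $i$ to every copy of $j$ with weight $w_{ij}/n^2$. Give the copy $(i,l)$ the expression probability $\langle np_i-l+1\rangle$. These probabilities average to $p_i$, so all copies of $i$ have score $H_i$.

Let $\xi_l=\beta^{-1}\ln\frac l{n-l}\in[-\infty,\infty]$. The copy $(i,l)$ has probability $1$ if $Q_i\ge\xi_l$, and probability $0$ if $Q_i\le\xi_{l-1}$. Hence Proposition 6 applies on $[1,x(t)]$ with $\eta=0$ and with the thresholds
$$\min(c+\xi_l,1)\ \text{ in }G_1,\qquad \max(c+\xi_{l-1},-1)\ \text{ in }G_2 .$$

Majority copies outside $T$ speak with probability $1$, so $\sum_{G_1}d_i(1-p_i(t))\le\operatorname{vol}T$. With (10), the proposition gives
$$(1-2c)\operatorname{vol}T\le\sum_{j\in G_2}o_j\psi_c(\delta_j)+\frac{2V_1}n\sum_{l=1}^n\min(\xi_l,1-c)_++\frac{4V_2}n\sum_{l=1}^n\min(-\xi_{l-1},1+c)_+ .$$
The two averages over $l$ are Riemann sums of bounded monotone functions. As $n\to\infty$, each tends to a limit of at most
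$$\frac1\beta\int_{1/2}^1\ln\frac y{1-y}\,dy=\frac{\ln2}\beta .\qquad\square$$

## V. The boundary of minority dominance

For $c<1/2$ we need the following fact:
$$\Psi_c\text{ is concave, and }\ \Psi_c(\delta)\ge\psi_c(\delta)\ \text{ for }\delta\ge\frac c{1-c}. \tag{11}$$
To check it, use the variable $z=(1-c)\delta$. For $z\ge c$, the function $\psi_c=3-2(1+c-z)_+^2$ is concave, with value $1$ and slope $4$ at $z=c$. This proves (11) for $c=0$. If $0<c\le1/6$, the linear piece of $\Psi_c$ ends at $z=c$ and has slope $(1-2c)/c\ge4$. If $c>1/6$, the linear piece is a tangent of $\psi_c$. Indeed, the tangent at $z\in[c,1+c]$ has intercept $3-2(1+c)^2+2z^2$, which equals $2c$ for $z^2=c^2+3c-\frac12$.

### A. Where the majority prevails

*Proof of Theorem 1(a).* Let $\eta$ and $X$ be as in Lemma 4, with $X$ empty for (1) and (2). Fix a time $t$ covered by that lemma, with clock value $x$.

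Apply Proposition 6 on $[1,x]$. Responsive agents get the threshold $c+\eta$ in $G_1$ and $c-\eta$ in $G_2$. Agents in $X$ get $1$ and $-1$, respectively. We have $\sum_{G_1}d_i(1-p_i)\le\operatorname{vol}T+\eta V_1$. Using (10) for responsive agents and $1\le\psi\le3$ for the others, we obtain
$$(1-2c)\sum_{i\in G_1}d_i(1-p_i)\le\sum_{j\in G_2}o_j\psi_c(\delta_j)+8\eta V+2\operatorname{vol}X . \tag{12}$$

It remains to account for the minority agents who are silent themselves. Let
$$K(f)=(1-f)\,\Psi_c\Big(\frac f{1-f}\Big),\qquad K(1)=0 .$$
As the perspective of a bounded concave function, $K$ is concave on $[0,1]$. Put $\varepsilon'=(\eta+1/x)/c$ if $c>0$, and $\varepsilon'=0$ if $c=0$. We claim that every responsive $j\in G_2$ satisfies
$$\frac{o_j}{d_j}\psi_c(\delta_j)-(1-2c)(1-p_j)-K(f_j)\le\varepsilon' . \tag{13}$$

If $f_j\ge c$, the left side is at most $0$ by (11). If $f_j<c$, then $\psi_c(\delta_j)=1$. Since $K(0)=2c$ and $K(c)\ge1-c$, concavity gives $K(f_j)\ge2c+(1-3c)f_j/c$. The left side of (13) is therefore at most
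$$(1-2c)\,(p_j-f_j/c).$$
Now $H_j(x)\le1+f_jx$. By (R2), either $p_j\le\eta$ or $f_j\ge c-\eta-1/x$. In both cases (13) follows. For $j\in X$, the same computation bounds the left side by $1$.

The degree-weighted mean of the $f_j$ is $\delta/(1+\delta)$. Jensen's inequality thus gives $\sum_{G_2}d_jK(f_j)\le w_\times\Psi_c(\delta)$. Combining this with (12) and (13),
$$(1-2c)\,(V_1-V_2-V\Delta)\le w_\times\Psi_c(\delta)+(8\eta+\varepsilon')V+3\operatorname{vol}X .$$
Here $V_1-V_2=(\gamma-\delta)w_\times$ and $V=(2+\gamma+\delta)w_\times$. Choose $t_0$ and $\beta_0$ large, and then $\alpha_0$ small. By Lemma 4, this yields (3) with constants that do not depend on the network. $\square$

### B. Where the minority can prevail

The extremal networks have the following blocks. The minority consists of a vocal block $M$ and a block $D$ that only takes up the attention of its opponents. The majority consists of a chain $L_1,\dots,L_n$ and a remainder $R$.

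The block $M$ spends its initial confidence on silencing $L_1$. After that, it receives just enough approval to go on speaking, and silence travels down the chain.

*Proof of Theorem 1(b).*

**Step 1: the weights.** Let $q,\rho\in(0,1]$ satisfy
$$(1-c)\delta\ge q(1+c-\rho). \tag{14}$$
Define $y_1,y_2,\dots\ge0$ by
$$\begin{aligned}(1-c)y_1&=q\rho(1+c-\rho),\\ (1-c)y_2&=cy_1+(1+c)q(1-\rho)+c(1-q),\\ (1-c)y_k&=cy_{k-1}\qquad(k\ge3).\end{aligned}\tag{15}$$
We can choose $q$ and $\rho$ so that
$$\gamma<\delta+q+2\sum_{k\ge1}y_k . \tag{16}$$

If $c\ge1/2$, take $\rho=1$ and $q$ small. Then the series diverges.

If $c<1/2$, summing (15) gives $(1-2c)\sum_ky_k=c+q(1-\rho^2)$. Hence
$$(1-2c)\Big(q+2\sum_ky_k\Big)=q(3-2\rho^2)+2c(1-q).$$
Take $q=\delta/\max(\delta,\delta^*)$ and $\rho=\langle1+c-(1-c)\delta/q\rangle$. Then (14) holds because $\delta/q\ge c/(1-c)$, and the right side above equals $\Psi_c(\delta)$. So (16) is the hypothesis of the theorem. If this choice gives $\rho=0$, we replace it by a small positive number, which preserves (14) and (16).

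By (16), there are $n\ge2$, $\phi\in[0,1]$ and $0\le W_{RR}<\delta+q$ with
$$\gamma=W_{RR}+2\phi\sum_{k<n}y_k .$$
Define a symmetric matrix $W$ of total weights between the blocks by this entry and by
$$W_{MM}=\delta,\quad W_{ML_1}=q\rho,\quad W_{ML_2}=q(1-\rho),\quad W_{DL_2}=1-q,\quad W_{L_kL_{k+1}}=\phi y_k\ \ (k<n).$$
All other entries are zero. Then $w_\times=1$, and the structural parameters are $\gamma$ and $\delta$.

**Step 2: strict inequalities.** Let $v_M$, $v_R$ and $v_k$ be the row sums of $W$ for $M$, $R$ and $L_k$. Let $m_k=W_{ML_k}$. Let $\ell_k$ be the weight from $L_k$ to all majority blocks other than $L_{k-1}$, where $L_0$ is empty. Put
$$\sigma_k=\ell_k-m_k-cv_k,\qquad \sigma_M=2W_{MM}+m_1-(1+c)v_M .$$
We want $v_R<v_M$ and, for some $u_1>1$,
$$\sigma_k<0\ \ (1\le k\le n),\qquad (1-c)v_1+(u_1-1)\sigma_1<0, \tag{17}$$
$$\sigma_M>0,\qquad (1-c)v_M-(u_1-1)m_1>0. \tag{18}$$

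The matrix of Step 1 satisfies $v_R<v_M$. With $u_1=2/\rho$, it satisfies (17) and (18) as weak inequalities:

- For $k\ge2$, the recursion (15) and $\phi\le1$ give $\sigma_k\le0$.
- For $k=1$, they give $\sigma_1\le-q\rho^2$ and $(1-c)v_1\le q\rho(2-\rho)$.
- Both expressions in (18) equal $(1-c)\delta-q(1+c-\rho)$, which is nonnegative by (14).

Now add a small $\nu>0$ to every $m_k$ and to $u_1$, and add $\sqrt\nu$ to $W_{MM}$. Since $u_1\ge2$, all expressions in (17) strictly decrease. Those in (18) increase by $(1-c)\sqrt\nu-O(\nu)$. So all the inequalities become strict. They remain so after a further small perturbation that makes every entry of $W$ positive and rational.

**Step 3: a regular graph.** Write $v_A$ for the row sum of a block $A$. Choose an integer $d$ such that all the numbers $d_{AB}=dW_{AB}/v_A$ are even integers. Give block $A$ exactly $Nv_A$ agents, for a suitable large integer $N$.

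Inside $A$, take a connected $d_{AA}$-regular circulant graph. Between $A$ and $B$, take a bipartite graph with degrees $d_{AB}$ and $d_{BA}$. Such a graph exists for large $N$ because $v_Ad_{AB}=v_Bd_{BA}$.

The result is a connected $d$-regular graph. Every agent of $A$ has the fraction $W_{AB}/v_A$ of her neighbors in $B$. The structural parameters are as close to $(\gamma,\delta)$ as we wish.

**Step 4: the dynamics.** The graph is now fixed. For small $\alpha$, the bound $\operatorname{vol}X\le e^{-a/\alpha}V$ of Lemma 4 means that $X$ is empty. We may therefore assume that all agents are $\eta$-responsive on the time interval considered, with $\eta$ as small as we like.

Suppose there is a first time $x_*$ at which some $j\in M$ has $H_j(x_*)\le(c+\eta)x_*$. Before $x_*$, all agents of $M$ speak with probability at least $1-\eta$. For $i\in L_1$ and $x\le x_*$, this gives
$$H_i(x)-(c-\eta)x\le1-c+(x-1)\frac{\sigma_1}{v_1}+2\eta x .$$
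By (17), for small $\eta$ the right side is negative for all $x\ge u_1$. Hence $p_i(x)\le\eta$ for $u_1\le x\le x_*$.

Consider $j\in M$, and count all her neighbors outside $M\cup L_1$ as speaking opponents. For $x\le x_*$ we get
$$H_j(x)-(c+\eta)x\ge1-c-(u_1-1)\frac{m_1}{v_M}+(x-1)\frac{\sigma_M}{v_M}-2\eta x .$$
By (18), for small $\eta$ the right side is positive for all $x\ge1$. This contradicts the definition of $x_*$. So the agents of $M$ always have $p\ge1-\eta$, and those of $L_1$ have $p\le\eta$ from $u_1$ on.

Suppose that the agents of $L_{k-1}$ have $p\le\eta$ from some time $u_{k-1}$ on. For $i\in L_k$ and $x\ge u_{k-1}$,
$$H_i(x)-(c-\eta)x\le u_{k-1}+(x-u_{k-1})\frac{\sigma_k}{v_k}+2\eta x .$$
Since $\sigma_k<0$, this is negative from some $u_k\ge u_{k-1}$ on, and $u_k$ can be chosen the same for all small $\eta$.

By induction, the whole chain has $p\le\eta$ for $x\ge u_n$. From then on,
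$$\Delta\le\frac{v_R-v_M}{\sum_Av_A}+\eta<0 .\qquad\square$$

### C. Critical mass

*Proof of Corollary 2.* For $c\ge1/2$, the claim follows directly from Theorem 1(b). Let $c<1/2$.

For $\delta$ between $\frac c{1-c}$ and $\frac{1+c}{1-c}$, put $y=(1-c)(1+\delta)\in[1,2]$. Then
$$\frac{\psi_c(\delta)}{1+\delta}=(1-c)\Big(8-2y-\frac5y\Big)\le(8-2\sqrt{10})(1-c), \tag{19}$$
with equality at $y=\sqrt{5/2}$. For larger $\delta$ the ratio decreases. On the linear piece of $\Psi_c$, the ratio $\Psi_c(\delta)/(1+\delta)$ is monotone. Together with (11), this gives
$$\sup_{\delta>0}\frac{\Psi_c(\delta)}{1+\delta}=\max\{(8-2\sqrt{10})(1-c),\,2c\}.$$

The fraction in (3) equals
$$1-\mu\Big(2+\frac{\Psi_c(\delta)}{(1-2c)(1+\delta)}\Big),$$
which is at least $1-\mu/\mu^*(c)$. This proves the first claim.

Given $\mu\in(\mu^*(c),1/2)$, choose $\delta>0$ for which the last displayed expression is negative. Put $\gamma=(1+\delta)/\mu-2-\delta>0$. Then Theorem 1(b) applies. $\square$

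## VI. Discussion and outlook

*Cohesion and position.* From a common start, a minority of the ties cannot dominate on two homogeneous blocks. On general networks it can, even if all agents have the same degree. At $c=0$, the smallest successful minorities have $\delta\approx0.58$ and face a majority with $\gamma\approx3.23$. Their members have more ties to opponents than to allies. They succeed because they confront the majority piece by piece.

*Committed agents.* An agent who speaks regardless of feedback, such as a bot, is covered by Proposition 6 with $\psi=3$. An agent who never speaks has $\psi=1$, since ties to her cost effort and bring no approval. A learning agent lies between the two. She reaches the value of a bot exactly when her cohesion reaches $(1+c)/(1-c)$.

*Critical mass.* Most of the bifurcation diagrams in [3] use $c=0.1$ and $\beta=10$. For these values, and with $Q_0=1-c$, Theorem 3 gives a bound without any limit. Dominance of $G_2$ requires $\sum_{G_1}d_i(1-p_i)>V_1-V_2$. By (19), $o_j\psi_c(\delta_j)\le1.51\,d_j$, so dominance requires
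$$0.8\,(V_1-V_2)<1.51\,V_2+0.14\,(V_1+2V_2).$$
Under (1), a minority with at most a fifth of the ties therefore never dominates, on any network. The sharp value for large $\beta$ is $25.7\%$. Its closeness to the tipping point observed in [11] should not be taken as an explanation of that experiment, which concerns committed agents and a change of convention.

*Limits and outlook.* The results describe the best case for the minority over all networks, and a typical network may require a larger share. Points on the boundary itself are not decided. The start matters as well: if the majority is silent from the outset, an arbitrarily small cohesive minority can remain the only voice. We have not determined the boundary for the neutral start $Q_0=0$ or for fixed $\beta$. We make no claim about the stochastic process after time $e^{a/\alpha}$. Finally, Proposition 6 uses that ties are reciprocal, so that whoever exerts pressure is exposed to it in turn. Follower networks lack this property, and it would be useful to know how much reciprocity a positive critical mass requires.

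## Appendix: Responsiveness of learning agents

We prove Lemma 4. Fix an agent and drop her index. We have $x+\omega-1\le\omega x$. By (5), it therefore suffices to show:

- (i) $p(t)\ge1-\eta$ if $\bar Q>3/\sqrt\beta$ throughout $[0,t]$;
- (ii) $p(t)\le\eta$ if $\bar Q(t)<-3/\sqrt\beta$.

Under (1) this is immediate, because $Q=\bar Q$ and $e^{-3\sqrt\beta}\le\eta$.

**A change of variable.** For the other two dynamics, put $Z=\zeta(Q)$ with $\zeta(Q)=Q-e^{-\beta Q}/\beta$. Then $\zeta'(Q)=1/p$, so (2) becomes $\dot Z=r-Q$.

In the stochastic process, $Q$ stays in $[-2,1]$ and jumps by at most $2\alpha$, at rate $p/\alpha$. Dynkin's formula and a Taylor expansion give
$$dZ=(r-Q+\chi)\,dt+dY .$$
Here $|\chi|\le C\alpha$, and $Y$ is a martingale with jumps of size at most $C\alpha$. Its predictable quadratic variation grows at rate at most $C\alpha$. The constant $C$ depends only on $\beta$.

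Insert $Q=Z+e^{-\beta Q}/\beta$ and integrate. This yields
$$Z(t)=\bar Q(t)-\frac{J(t)}\beta+E(t), \tag{A1}$$
where
$$J(t)=e^{-t}e^{-\beta Q_0}+\int_0^te^{t'-t}e^{-\beta Q(t')}dt',\qquad E(t)=\int_0^te^{t'-t}\big(\chi\,dt'+dY\big).$$
Under (2), the same identity holds with $E=0$. We always have $J\ge0$, and $J(t)\le1$ if $Q\ge0$ on $[0,t)$.

**Proof of (i) and (ii) as long as $|E|\le1/\beta$.** Assume the hypothesis of (i). Let $t'\le t$ be any time such that $Q\ge0$ on $[0,t')$. By (A1),
$$Q(t')\ge Z(t')>\frac3{\sqrt\beta}-\frac2\beta\ge\frac1{\sqrt\beta}.$$
Hence there is no first time in $[0,t]$ with $Q\le0$, and the bound holds at $t'=t$. It follows that $1-p(t)\le e^{-\sqrt\beta}\le\eta$.

Under the hypothesis of (ii), equation (A1) gives $Z(t)<-2/\sqrt\beta$. Therefore
$$2\sqrt\beta<-\beta Z=-\beta Q+e^{-\beta Q}\le2e^{-\beta Q}\le\frac2p ,$$
and $p(t)\le1/\sqrt\beta\le\eta$.

**The noise.** We use Freedman's inequality in continuous time [17]. It states that a martingale starting at $0$, with jumps at most $\kappa$ and predictable quadratic variation at most $v$, exceeds $\theta$ in absolute value at some time with probability at most $2\exp\big(-\theta^2/(2v+2\kappa\theta)\big)$.

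Take $\theta=1/(12\beta)$. There is $a>0$, depending only on $\beta$, such that for each integer $k\ge0$
$$\mathbb P\Big(\sup_{k\le t\le k+1}|Y(t)-Y(k)|>\theta\Big)\le2e^{-4a/\alpha}.$$
For small $\alpha$, the probability that this event occurs for some $k\le e^{a/\alpha}$ is at most $e^{-2a/\alpha}$.

Suppose it occurs for no such $k$, and let $k\le t\le e^{a/\alpha}$. With $k'=\min(k+1,t)$, integration by parts gives
$$\Big|\int_k^{k'}e^{t'-t}dY\Big|\le2\theta e^{k'-t}.$$
Summing over $k$, we obtain $|E(t)|\le6\theta+C\alpha\le1/\beta$ for small $\alpha$.

Each agent therefore belongs to $X$ with probability at most $e^{-2a/\alpha}$. Hence $\mathbb E\operatorname{vol}X\le e^{-2a/\alpha}V$, and Markov's inequality completes the proof. $\square$
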